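# SLIGHTLY PERTURBED GRADIENT PROJECTION ALMOST SURELY AVOIDS NONDEGENERATE BANG-BANG SADDLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Mayer problems with free terminal state for smooth affine control systems with a polyhedron of controls. A regular bang-bang extremal is always a weak local minimizer, yet it can be a saddle with respect to its switching times. We prove that the gradient projection method, which uses only first order information, rejects nondegenerate saddles of this kind. The method starts from a Lipschitz control, has a small constant step, and makes independent, rapidly decaying, absolutely continuous random errors, which can be arbitrarily small. Almost surely, any regular bang-bang cluster point with a nonsingular switching time Hessian is a strict strong local minimizer. For linear autonomous systems in general position and a generic terminal cost without reachable critical points, the method converges to a strict strong local minimizer without errors. We also show that the refined maximum principle holds the iterates for exponentially many steps if they start uniformly close to the extremal. The main tool is a Lyapunov function for pairs of iterates, built from the Wasserstein distance.

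2020 *Mathematics Subject Classification.* 49K15, 49M05, 49K30.

*Key words and phrases.* Pontryagin's maximum principle, sufficient condition, bang-bang control, gradient projection, saddle point.

## 1. Introduction

This work concerns the sufficiency of Pontryagin's maximum principle [15] in nonconvex problems. For affine systems with a polyhedral set of controls, Ferreira and Smirnov [8] found a first order condition, the *refined maximum principle*, which implies local optimality in the $L_\infty$-norm. Every regular bang-bang extremal satisfies it. They also showed that their conclusion fails in the $L_p$-norms, $p<\infty$. In fact, a regular extremal can be a saddle, so that a small shift of its switching times lowers the cost. To exclude this, one ordinarily applies a second order test [1, 13].

In practice an extremal is often produced by a descent method. We therefore ask whether the maximum principle is sufficient for *strong* optimality of the extremals that such a method finds. We study the gradient projection method [9, 11]. Its convergence to bang-bang solutions of convex problems is analysed in [7, 16]. We know of no result saying which bang-bang extremals it selects in a nonconvex problem.

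In finite dimension, gradient methods avoid strict saddles under persistent noise [14] or random initialization [10]. Constraints can be treated when the saddle lies on a smooth active manifold [5], and otherwise avoidance can fail [12]. These results use an unstable direction of a linearized iteration. A bang-bang saddle offers no such direction. It is an extreme point of the set of controls, its critical cone is trivial, and continuous iterates never reach the manifold of bang-bang controls. We show that iterates starting within $\epsilon$ of it in the $L_\infty$-norm appear to converge to it for $e^{c/\epsilon}$ steps (Theorem 3.1). Unlike the delay found in [6], this one is caused by a single extremal.

Our main result is Theorem 4.4. Let the method start from a Lipschitz control, with a small constant step and arbitrarily small decaying random errors. Then, almost surely, a nondegenerate bang-bang cluster point is a strict strong local minimizer. For linear systems, and for extremals satisfying a rank condition, a generic terminal cost can replace the errors (Theorem 5.1). For a class of linear autonomous problems this gives convergence to a strong local minimizer with no assumption on the switching structure (Corollary 5.2). A random initial control cannot replace the errors in general (Example 2).

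The proof regards an iterate near each switching time as the distribution function of a probability measure. The switching time Hessian then extends to an indefinite quadratic form in the quantile functions. We prove that this form decreases along any two sequences of iterates approaching the extremal. The estimate is related to the Wasserstein contraction for monotone solutions of conservation laws [3].

Singular arcs, simultaneous switchings, degenerate Hessians, and state or terminal constraints are outside the scope of the main theorem.

## 2. Preliminary considerations

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_p$ for the $L_p$-norm, $A^*$ for the transpose of $A$, and $y_+=\max\{y,0\}$. For a Lipschitz function $\xi$ we put $\|\xi\|=|\xi|_\infty+\operatorname{Lip}\xi$. The letters $c,C$ denote positive constants independent of the iteration number.

Consider the problem

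$$J(u)=\phi(x(T))\to\inf,\tag{2.1}$$

$$\dot x=f(t,x)+g(t,x)u,\quad u\in U,\quad x(0)=x_0.\tag{2.2}$$

Here $x\in\mathbb R^n$, the time $T$ is fixed, $U\subset\mathbb R^m$ is a bounded convex polyhedron, and $\phi,f,g$ are of class $C^\infty$. We assume that all trajectories exist on $[0,T]$ and remain in one compact set. The set of controls is compact and metrizable in the weak topology of $L_2$.

Given a control $u$, let $\Phi(t,s)$ be the fundamental matrix of the system linearized along its trajectory. Set

$$p(t)=-\Phi^*(T,t)\nabla\phi(x(T)),\qquad q[u](t)=g^*(t,x(t))p(t).$$

The control is an *extremal* if $u(t)$ maximizes $\langle q[u](t),\cdot\rangle$ over $U$ for almost all $t$. The standard formulas for the variations are

$$J'(u)v=-\int_0^T\langle q[u],v\rangle dt,\qquad (q'[u]v)(t)=-\int_0^TK_u(t,s)v(s)ds.\tag{2.3}$$

Here $K_u(s,t)=K_u^*(t,s)$ and

$$K_u(t,s)=\big(g^*P-\nabla_x(g^*p)\big)(t)\,\Phi(t,s)g(s,x(s)),\quad s<t,$$

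where $P(t)$ is the Hessian of the cost with respect to $x(t)$, the control being frozen. By Gronwall's inequality, $K_u(t,s)$ is bounded and Lipschitz in $(t,s,u)\in\{s<t\}\times L_1$. In particular, for some $L>0$,

$$|q[u]-q[\bar u]|_\infty\le L|u-\bar u|_1.\tag{2.4}$$

The functions $q[u]$ are uniformly Lipschitz in $t$, and weak convergence of controls implies their uniform convergence.

We shall use two consequences of symmetry. First, for a fixed vector $e$, the function $\langle e,K_u(t,s)e\rangle$ is Lipschitz across the diagonal as well. Second, $\dot q$ is affine in $u(t)$, and its linear part is the skew-symmetric matrix formed by the numbers $\langle p,[g_l,g_j]\rangle$. Thus, while $u(t)$ stays on an edge of $U$ with direction $e$, the derivative $\langle\dot q,e\rangle$ is a smooth function of $(t,x,p)$ alone.

**Regular extremals.** Let $\hat u$ be an extremal and $\hat q=q[\hat u]$. We call it *regular* if there are times $0<t_1<\dots<t_N<T$ such that

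1. for every other $t\in[0,T]$, the point $\hat u(t)$ is the unique maximizer of $\langle\hat q(t),\cdot\rangle$ over $U$;
2. at $t_i$, the set of maximizers is an edge $E_i$ with endpoints $\hat u(t_i\pm0)$;
3. $d_i=\frac d{dt}\langle\hat q,e_i\rangle(t_i)>0$, where $e_i=\hat u(t_i+0)-\hat u(t_i-0)$.

Let $u^\tau$ be obtained from $\hat u$ by moving each $t_i$ to $t_i+\tau_i$, and put $F(\tau)=J(u^\tau)$. By (2.3), $\partial_iF=\langle q[u^\tau](t_i+\tau_i),e_i\rangle$. Hence the Hessian of $F$ at zero is

$$H=D+S,\qquad D=\operatorname{diag}(d_i),\qquad S_{ij}=\langle e_i,K_{\hat u}(t_i,t_j)e_j\rangle .$$

We say that $\hat u$ is *nondegenerate* if it is regular and $H$ is nonsingular.

We use the following theorem of Agrachev, Stefani and Zezza [1]; see also [13]. *If $\hat u$ is regular and $H$ is positive definite (a void condition if $N=0$), then $\hat u$ is a strict strong local minimizer.* This means that every other trajectory sufficiently close to its trajectory $\hat x$ in the uniform norm has a larger cost.

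A nondegenerate extremal for which $H$ has a negative eigenvalue will be called a *saddle*. It is neither a strong nor an $L_1$-local minimizer.

**The method.** Let $\Pi$ be the Euclidean projection onto $U$. The gradient projection method with errors $\xi_k$ is

$$u_{k+1}(t)=\Pi\big(u_k(t)+h(q[u_k](t)+\xi_k(t))\big),\quad k=0,1,\dots\tag{2.5}$$

Throughout the paper we assume that, for some $\Lambda\ge0$,

$$0<4hLT\le1,\qquad\|\xi_k\|\le\Lambda(k+1)^{-2}.\tag{2.6}$$

The next lemma is a form of the finite identification of faces (cf. [4]).

**Lemma 2.1.** *Let $\Gamma$ be a face of $U$, with projection $\Pi_\Gamma$. Assume that $q\in\mathbb R^m$ and $\beta\in\mathbb R$ satisfy*

$$\langle q,v-\Pi_\Gamma v\rangle\le-\beta\operatorname{dist}(v,\Gamma),\quad v\in U.\tag{2.7}$$

*Then $\operatorname{dist}(\Pi(u+hq),\Gamma)\le(\operatorname{dist}(u,\Gamma)-h\beta)_+$ for all $u\in U$.*

*Proof.* Suppose that $v=\Pi(u+hq)\notin\Gamma$, and let $\nu$ be the unit vector along $v-\Pi_\Gamma v$. The projection inequality gives $\langle u+hq-v,\nu\rangle\ge0$, so $\langle u-v,\nu\rangle\ge h\beta$. Since $\nu$ is the gradient of the convex function $\operatorname{dist}(\cdot,\Gamma)$ at $v$, the result follows. □

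Let $\hat u$ be regular. Since $U$ is a polyhedron, (2.7) holds for $\hat q(t_i)$ and $\Gamma=E_i$ with some $\beta>0$. Choose $r_0>0$ so that the *windows* $[t_i-r_0,t_i+r_0]$ are disjoint and lie in $]0,T[$, and so that (2.7) holds for $\hat q(t)$ throughout each window with a fixed $\beta>0$. For a control $u$ and an error $\xi$, define the switching functions

$$\kappa_i(t)=\langle(q[u]+\xi)(t_i+t),e_i\rangle,\quad|t|\le r_0.$$

If $u$ takes values in $E_i$ on the $i$-th window, then, almost everywhere,

$$\dot\kappa_i(t)=d_i+O(|t|+|u-\hat u|_1+\|\xi\|).\tag{2.8}$$

We decrease $r_0$ so that this implies $\dot\kappa_i\ge d_i/2$ whenever $|u-\hat u|_1+\|\xi\|\le r_0$.

**Lemma 2.2.** *The iterates satisfy*

$$J(u_k)-J(u_{k+1})\ge\frac1{2h}|u_{k+1}-u_k|_2^2-h|\xi_k|_2^2,\tag{2.9}$$

*and all their weak cluster points are extremals. If one of these, $\hat u$, is nondegenerate, then $u_k\to\hat u$ in $L_1$.*

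*Proof.* Put $\Delta_k=u_{k+1}-u_k$. For every control $v$ we have

$$\int_0^T\langle q[u_k]+\xi_k-\Delta_k/h,\ v-u_{k+1}\rangle dt\le0.\tag{2.10}$$

Taking $v=u_k$ and using (2.4), we get

$$J(u_k)-J(u_{k+1})\ge\Big(\frac1h-\frac{LT}2\Big)|\Delta_k|_2^2-|\xi_k|_2|\Delta_k|_2,$$

which implies (2.9). Therefore $|\Delta_k|_2\to0$, and the set of weak cluster points is connected. Passing to the limit in (2.10) shows that it consists of extremals.

Since $\hat u(t)$ is the unique maximizer almost everywhere, $\int\langle\hat q,\hat u-u\rangle dt\to0$ implies $|u-\hat u|_1\to0$. Thus weak convergence to $\hat u$ is convergence in $L_1$. It remains to show that $\hat u$ is isolated among extremals.

An extremal close to $\hat u$ in $L_1$ equals $\hat u$ outside the windows and takes values in the edges $E_i$ inside them. Its switching functions increase strictly, by (2.8). Hence it is $u^\tau$, with $\tau$ small and $\nabla F(\tau)=0$. Nondegeneracy gives $\tau=0$. □

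## 3. Refined maximum principle and the iterates

An extremal $\hat u$ satisfies the *refined maximum principle* if there exist a measurable function $\sigma\ge0$ and a constant $\gamma>0$ such that

$$\langle\hat q(t),v-\hat u(t)\rangle\le-\sigma(t)|v-\hat u(t)|,\quad v\in U,\qquad\operatorname{meas}\{\sigma<a\}\le\gamma a,\quad a>0.\tag{3.1}$$

These are the first two conditions of [8]. The restriction to small $a$ made there can be removed by enlarging $\gamma$, and we do not need the third condition.

It suffices to check the first inequality at the vertices of $U$. Consequently, a regular extremal with $N\ge1$ satisfies (3.1) with $\sigma(t)=c\min_i|t-t_i|$. The following theorem therefore applies to saddles and minimizers alike.

**Theorem 3.1.** *Let $\hat u$ satisfy (3.1), and let $\epsilon>0$. If $|u_0-\hat u|_\infty\le\epsilon$ and $8h\Lambda\le\epsilon$, then*

$$|u_k-\hat u|_\infty\le2\epsilon,\qquad|u_k-\hat u|_1\le\frac{2\gamma\epsilon^2}{kh}$$

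*whenever $1\le k\le\exp\big(\frac1{8L\gamma\epsilon}-1\big)$.*

*Proof.* Define

$$b_k=L\min\Big\{2T\epsilon,\frac{2\gamma\epsilon^2}{kh}\Big\}+\frac\Lambda{(k+1)^2},\qquad\epsilon_k=\epsilon+h\sum_{j<k}b_j,$$

where the minimum is $2T\epsilon$ for $k=0$. The sequence $b_k$ is nonincreasing. In the stated range of $k$,

$$\epsilon_k\le\epsilon+\frac\epsilon2+\frac\epsilon4+2L\gamma\epsilon^2(1+\log k)\le2\epsilon .$$

We prove by induction that $w_k=|u_k-\hat u|$ satisfies

$$w_k(t)\le(\epsilon_k-kh\sigma(t))_+.\tag{3.2}$$

This is true for $k=0$. If it holds at a step $k\ge1$, then $w_k\le2\epsilon$ and

$$|w_k|_1\le\int_0^{2\epsilon}\operatorname{meas}\{kh\sigma<y\}dy\le\frac{2\gamma\epsilon^2}{kh},$$

which are the required estimates. By (2.4), $|q[u_k]+\xi_k-\hat q|_\infty\le b_k$, and this bound is also valid for $k=0$. Lemma 2.1 with $\Gamma=\{\hat u(t)\}$ gives

$$w_{k+1}\le(w_k-h\sigma+hb_k)_+.$$

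Where $kh\sigma\le\epsilon_k$, this yields (3.2) at step $k+1$. Elsewhere $w_k=0$ and $\sigma>\epsilon_k/(kh)\ge b_k$, so $w_{k+1}=0$. □

Example 1 below shows that the exponential order is exact.

## 4. Limits of the method

In this section and the next, **$u_0$ is Lipschitz**. Such a control is never uniformly close to an extremal with a switching, so the situation differs from that of Theorem 3.1. Since $\Pi$ is nonexpansive,

$$\operatorname{Lip}u_k\le C_0(k+1).\tag{4.1}$$

We fix $C_0$ so that (4.1) holds for all errors with $\sup_k\|\xi_k\|\le\Lambda+1$. Let $\hat u$ be a nondegenerate extremal.

**Transition layers.** For $0<r\le r_0$, let $\mathcal L(r)$ be the set of continuous controls which equal $\hat u$ outside the intervals $]t_i-r,t_i+r[$ and have the form

$$u(t_i+t)=\hat u(t_i-0)+a_i(t)e_i,\quad|t|\le r,$$

with $a_i$ nondecreasing. Extended by $0$ and $1$, the function $a_i$ is a probability distribution function. Let $X_i:\,]0,1[\,\to[-r,r]$ be its quantile function, and let $\tau_i(u)=\int_0^1X_i\,dv$ be its mean.

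Put $h_i=h/|e_i|^2$ and $\operatorname{sat}y=\min\{1,y_+\}$. If a control and its image under a step of (2.5) both take values in $E_i$ on the $i$-th window, that step reads

$$a_i^+=\operatorname{sat}(a_i+h_i\kappa_i).\tag{4.2}$$

Let $u,\bar u\in\mathcal L(r)$ have switching functions $\kappa_i,\bar\kappa_i$, formed with the same error $\xi$. The integral of $u-\hat u$ over the $j$-th window is $-\tau_j(u)e_j$. Hence (2.3) and the Lipschitz properties of the kernel give, for $t=O(r)$,

$$\kappa_i(t)=d_it+(S\tau(u))_i+O(r^2+\|\xi\|),\tag{4.3}$$

$$\bar\kappa_i(t)-\kappa_i(t)=\big(S(\tau(\bar u)-\tau(u))\big)_i+O(r|\bar u-u|_1).\tag{4.4}$$

We also have $|J(u)-J(\hat u)|\le Cr^2$.

Given positive integers $M,k_0$ with $M\le r_0k_0$, we call a sequence *$(M,k_0)$-captured* by $\hat u$ if $u_k\in\mathcal L(M/k)$ for all $k\ge k_0$.

**Lemma 4.1.** *If $\hat u$ is a weak cluster point of the iterates, then they are $(M,k_0)$-captured by $\hat u$ for some $M,k_0$.*

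*Proof.* By Lemma 2.2, $q[u_k]+\xi_k\to\hat q$ uniformly. By Lemma 2.1, the iterates eventually take values in the edges on the windows. For the same reason, they eventually equal $\hat u$ outside any given neighborhood of the switching times. This settles the case $N=0$.

If $\dot a_i\ge-b$, where $b\ge0$, then (4.2) gives $\dot a_i^+\ge-(b-h_id_i/2)_+$. The iterates are Lipschitz, so the functions $a_i$ are nondecreasing after finitely many further steps. Thus, for large $k$, there is a least $r_k$ with $u_k\in\mathcal L(r_k)$, and $r_k\to0$.

Consider step $k$. The interval $I_i=\{0\le a_i+h_i\kappa_i\le1\}$ is the support of the measure $da_i^+$, and it contains the zero of $\kappa_i$. Let $\ell$ be the largest of the lengths of these intervals. On $I_i$ we have $a_i^+-a_i=h_i\kappa_i$. Outside $I_i$, monotonicity of $a_i$ shows that $|a_i^+-a_i|$ does not exceed its value at the nearest endpoint. Therefore

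$$|u_{k+1}-u_k|_2^2\ge c\ell^3,\qquad|u_{k+1}-u_k|_\infty\le C\ell\le Cr_{k+1}.\tag{4.5}$$

In particular, $|q[u_{k+1}]-q[u_k]|_\infty\le C\ell$. Apply (4.3) to $u_{k+1}$ at the zero of $\kappa_i$, which is within $\ell$ of $\tau_i(u_{k+1})$. We obtain

$$|H\tau(u_{k+1})|\le C(\ell+r_{k+1}^2+k^{-2}).$$

Since $H$ is nonsingular and $r_{k+1}\le|\tau(u_{k+1})|+\ell$, it follows that $r_{k+1}\le C(\ell+k^{-2})$.

Put $\mathcal E_k=J(u_k)-J(\hat u)+k^{-2}$. By (2.9) and (4.5), for large $k$,

$$\mathcal E_k-\mathcal E_{k+1}\ge c(r_{k+1}+k^{-1})^3,\qquad\mathcal E_{k+1}\le C(r_{k+1}+k^{-1})^2.\tag{4.6}$$

So $\mathcal E_k$ decreases to zero and $\mathcal E_k-\mathcal E_{k+1}\ge c\mathcal E_{k+1}^{3/2}$. This implies $\mathcal E_{k+1}^{-1/2}-\mathcal E_k^{-1/2}\ge c$, by the mean value theorem if $\mathcal E_k\le2\mathcal E_{k+1}$ and directly otherwise. Hence $\mathcal E_k=O(k^{-2})$, and (4.6) gives $\sum_{j\ge k}r_j^3=O(k^{-2})$.

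Hölder's inequality on dyadic blocks now yields $\sum_{j\ge k}r_j^2=O(1/k)$. By (4.5), $|u_{j+1}-u_j|_1\le C(r_j^2+r_{j+1}^2)$. Therefore $|u_k-\hat u|_1=O(1/k)$.

Finally, let $\min_i|t-t_i|\ge M/k$. At each step $j$ with $k/2\le j<k$, Lemma 2.1 applies with $\Gamma=\{\hat u(t)\}$ and $\beta=(cM-C)/k$. For $M$ large, the sum of the decrements $h\beta$ exceeds the diameter of $U$. Thus $u_k(t)=\hat u(t)$. □

**Main inequality.** For $u,\bar u\in\mathcal L(r)$, put $\mu=\tau(\bar u)-\tau(u)$ and

$$W(u,\bar u)=\sum_{i=1}^Nd_i\int_0^1(\bar X_i-X_i)^2dv,\qquad Q(u,\bar u)=W(u,\bar u)+\langle S\mu,\mu\rangle .$$

Thus $W$ is a weighted sum of squared Wasserstein distances. If each layer of $\bar u$ is a translate of the corresponding layer of $u$, then $Q=\langle H\mu,\mu\rangle$. Observe that $|\mu|+|\bar u-u|_1\le C\sqrt W\le Cr$.

**Lemma 4.2.** *Given $M$, there is $c>0$ such that the following holds for all sufficiently large $k$. Let $u,\bar u\in\mathcal L(M/k)$ have Lipschitz constants at most $C_0(k+1)$. Let $u^+,\bar u^+$ be their images under step $k$ of (2.5), with the same error satisfying (2.6). If $u^+,\bar u^+\in\mathcal L(M/k)$, then*

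$$Q(u^+,\bar u^+)\le Q(u,\bar u)-\frac ckW(u,\bar u).$$

*Proof.* Quantities associated with the pair of images carry the superscript $+$. Set

$$\alpha=-D^{-1}S\mu,\qquad Y_i=\int_0^1(\bar X_i-X_i-\alpha_i)^2dv,\qquad Y_i^+=\int_0^1(\bar X_i^+-X_i^+-\alpha_i)^2dv .$$

The same $\alpha$ is used in both integrals. We first prove that

$$Y_i^++ck(\mu_i^+-\mu_i)^2\le\Big(1-\frac ck\Big)Y_i+\frac C{k^3}W.\tag{4.7}$$

Fix $i$ and work on $[-\rho,\rho]$, where $\rho=M/k+|\alpha_i|=O(1/k)$. For a continuous nondecreasing function $a$ on this interval, put $X_a(v)=\inf\{t:a(t)\ge v\}$, with $\inf\emptyset=\rho$. For two such functions and $s,t<\rho$, the number $(a(s)-b(t))_+$ is the measure of the set $\{v:X_a(v)\le s,\ t<X_b(v)\}$. Fubini's theorem gives the classical identity (cf. [2])

$$\mathcal W(a,b):=\int_{\mathbb R}(X_a-X_b)^2dv=2\iint_{-\rho<s<t<\rho}\big[(a(s)-b(t))_++(b(s)-a(t))_+\big]ds\,dt.\tag{4.8}$$

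Similarly, $\int|a-b|dt=\int|X_a-X_b|dv$.

Now take

$$a=a_i,\quad b=\bar a_i(\cdot+\alpha_i),\quad G=a+h_i\kappa_i,\quad\bar G=b+h_i\bar\kappa_i(\cdot+\alpha_i).$$

These functions are nondecreasing. By (4.2), $Y_i=\mathcal W(a,b)$ and $Y_i^+=\mathcal W(\operatorname{sat}G,\operatorname{sat}\bar G)$. The shift $\alpha_i$ was chosen to align the switching functions. Indeed, (2.8) and (4.4) give

$$\delta:=\max_{|t|\le\rho}|\bar\kappa_i(t+\alpha_i)-\kappa_i(t)|\le C\sqrt W/k.$$

*The gradient step.* Choose $\theta=c/k$ so that $\theta\operatorname{Lip}a$ and $\theta\operatorname{Lip}b$ do not exceed $h_id_i/4$. Since $\dot\kappa_i\ge d_i/2$, for $s<t$ we have

$$G(s)-\bar G(t)\le a(s)-b(t)+h_i\big(\delta-d_i(t-s)/2\big).$$

Consequently,

$$(G(s)-\bar G(t))_+\le\big(a(s)-b(t+\theta(t-s))\big)_++h_i\big(\delta-d_i(t-s)/4\big)_+.$$

The first term on the right vanishes if the argument of $b$ exceeds $\rho$. The same estimate holds with the two controls interchanged. Integrating, with a change of variable in the first term, we obtain

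$$\mathcal W(G,\bar G)\le\frac{Y_i}{1+\theta}+C\rho\delta^2\le\Big(1-\frac ck\Big)Y_i+\frac C{k^3}W.\tag{4.9}$$

*The projection.* Put $\nu=G-\operatorname{sat}G$ and $\bar\nu=\bar G-\operatorname{sat}\bar G$. Both $\operatorname{sat}y$ and $y-\operatorname{sat}y$ are nondecreasing in $y$. Hence the positive parts in (4.8) split exactly:

$$\mathcal W(G,\bar G)=Y_i^++\mathcal W(\nu,\bar\nu).\tag{4.10}$$

By (4.3), $|\nu|$ and $|\bar\nu|$ are at most $C/k$. Thus $X_\nu(v)=X_{\bar\nu}(v)$ for $|v|>C/k$, and the Cauchy–Schwarz inequality gives

$$\Big(\int|\nu-\bar\nu|dt\Big)^2\le\frac Ck\mathcal W(\nu,\bar\nu).$$

Moreover, $\mu_i-\alpha_i=\int(a-b)dt$ and $\mu_i^+-\alpha_i=\int(\operatorname{sat}G-\operatorname{sat}\bar G)dt$. Subtracting, we find $\mu_i^+-\mu_i=\int(\bar\nu-\nu)dt+O(\rho\delta)$. Therefore

$$(\mu_i^+-\mu_i)^2\le\frac Ck\mathcal W(\nu,\bar\nu)+\frac C{k^4}W.$$

Together with (4.9) and (4.10), this proves (4.7).

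*Summation.* Expanding the squares and using $D\alpha=-S\mu$, we get

$$Q^+-Q=\sum_id_i(Y_i^+-Y_i)+\langle S(\mu^+-\mu),\mu^+-\mu\rangle .$$

For large $k$, the last term is absorbed by the second term on the left of (4.7). Hence

$$Q^+-Q\le-\frac ck\sum_id_iY_i+\frac C{k^3}W.$$

Finally,

$$Y_i=\int_0^1(\bar X_i-X_i-\mu_i)^2dv+(\mu_i-\alpha_i)^2,\qquad\mu-\alpha=D^{-1}H\mu.$$

Since $H$ is nonsingular, $\sum_id_iY_i\ge cW$. The result follows. □

**Instability of saddles.** Along two captured sequences $Q$ tends to zero. If their errors agree from some late step on, Lemma 4.2 shows that $Q$ cannot be negative at that step. At a saddle we shall make it negative by changing finitely many errors.

Let $\Xi_k$ be finite-dimensional spaces of Lipschitz functions $[0,T]\to\mathbb R^m$. We call them *rich* at $\hat u$ if, for all large $k$ and every $y$ in the range of $S$, there exists $\eta\in\Xi_k$ with

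$$\langle\eta(t_i),e_i\rangle=y_i,\quad i=1,\dots,N,\qquad\|\eta\|\le C|y|.$$

**Lemma 4.3.** *Let the iterates $u_k$ be $(M,k_0)$-captured by a saddle $\hat u$, and let the spaces $\Xi_k$ be rich at $\hat u$. Then there exist $k_1<k_2$ and a nonempty open set of $\eta\in\prod_{k_1\le k<k_2}\Xi_k$ with the following property.*

*Let $u_k^\lambda$ be generated from $u_0$ with errors $\xi_k^\lambda$. Assume that $\xi_k^\lambda=\xi_k$ for $k\notin[k_1,k_2[$, and that for the remaining $k$*

$$\|\xi_k^\lambda-\xi_k\|=O(|\lambda|),\qquad|\xi_k^\lambda-\xi_k-\lambda\eta_k|_\infty=o(|\lambda|).$$

*Then, for all sufficiently small $\lambda\ne0$, the sequence $u_k^\lambda$ is not $(M,k_0)$-captured by $\hat u$.*

*Proof.* Let $k_1\ge k_0$ be large. We omit the index $i$ of the window where possible. Put $G_k=a_k+h_i\kappa_k$ and $I_{k+1}=\{0\le G_k\le1\}$. The densities $\varrho_k=\dot a_k$ satisfy

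$$\varrho_{k+1}=\mathbf 1_{I_{k+1}}(\varrho_k+h_i\dot\kappa_k).$$

Given $\eta$, define the linearized iterates by $\zeta_{k_1}=0$ and

$$\zeta_{k+1}=\mathbf 1_{I_{k+1}}(\zeta_k+h_i\omega_k),\qquad\omega_k(t)=\langle(q'[u_k]v_k+\eta_k)(t_i+t),e_i\rangle .$$

Here $v_k(t_j+t)=\zeta_{k,j}(t)e_j$ on the windows and $v_k=0$ elsewhere. On $I_{k_2}$ we have $\varrho_{k_2}\ge h_id_i/2$. Let $Z_i$ be the composition of $\zeta_{k_2,i}/\varrho_{k_2,i}$ with the quantile function $X_{k_2,i}$, and set

$$\mathcal Q(\eta)=\sum_id_i\int_0^1Z_i^2dv+\Big\langle S\int_0^1Z\,dv,\int_0^1Z\,dv\Big\rangle .$$

This is a quadratic form in $\eta$. The required open set will be $\{\mathcal Q<0\}$.

We first show that this set is nonempty for suitable $k_1,k_2$. Let $\alpha$ be a unit eigenvector of $D^{-1}H$ with a negative eigenvalue. Then $\langle H\alpha,\alpha\rangle<0$, and $D\alpha$ belongs to the range of $S$. Put $z_{k,j}=\int\zeta_{k,j}dt$. Using richness, choose the $\eta_k$ successively so that

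$$\langle\eta_k(t_i),e_i\rangle=(Sz_k+D\alpha)_i.$$

All layers have size $O(1/k)$. Hence (2.3) and (2.8) give

$$|\omega_k-\alpha_i\dot\kappa_k|\le\frac Ck(1+|v_k|_1)\dot\kappa_k\quad\text{on }I_{k+1}.\tag{4.11}$$

Fix $\delta\in\,]0,1[$. Let $T_k=\bigcap_{k_1<j\le k}I_j$, with $T_{k_1}=[-r_0,r_0]$. On this set,

$$\varrho_k\ge\varrho_{k_1}+(k-k_1)h_id_i/2.\tag{4.12}$$

We claim that, if $k_1$ is large enough, then in every window

$$|\zeta_k-\alpha_i\varrho_k|\le\delta\varrho_k+\varrho_{k_1}\mathbf 1_{T_k},\quad k\ge k_1.\tag{4.13}$$

This holds for $k=k_1$. If it holds at step $k$, then $|\zeta_k|\le3\varrho_k$ by (4.12), so $|v_k|_1\le3\sum_j|e_j|$. For large $k_1$ the right side of (4.11) is therefore at most $\delta\dot\kappa_k$. The two recursions now give (4.13) at step $k+1$.

Since $\varrho_{k_1}$ is bounded, (4.12) and (4.13) yield $|Z_i-\alpha_i|\le2\delta$ for large $k_2$. Thus $\mathcal Q(\eta)=\langle H\alpha,\alpha\rangle+O(\delta)$, which is negative for small $\delta$.

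Now take any $\eta$ with $\mathcal Q(\eta)<0$. Suppose that $u_k^\lambda$ is $(M,k_0)$-captured along a sequence of nonzero $\lambda\to0$. Then (4.2) applies to these iterates too. Each $G_k$ takes the values $0$ and $1$ only at the endpoints of $I_{k+1}$. By induction on $k\le k_2$, the quotients $(a_k^\lambda-a_k)/\lambda$ are therefore bounded and converge to $\zeta_k$, locally uniformly outside a finite set.

The quantiles $X,X^\lambda$ at step $k_2$ satisfy

$$G_{k_2-1}(X(v))=v=G^\lambda_{k_2-1}(X^\lambda(v)).$$

The function $G_{k_2-1}$ is bi-Lipschitz. Hence $(X^\lambda-X)/\lambda$ is bounded and converges to $-Z_i$ almost everywhere. By dominated convergence,

$$\lambda^{-2}Q(u_{k_2},u_{k_2}^\lambda)\to\mathcal Q(\eta)<0.$$

Fix a small $\lambda$ in the sequence. From step $k_2$ on the errors coincide. Since $k_1$ is large, Lemma 4.2 gives $Q(u_k,u_k^\lambda)\le Q(u_{k_2},u_{k_2}^\lambda)<0$ for all $k\ge k_2$. But $Q(u_k,u_k^\lambda)=O(k^{-2})$, a contradiction. □

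**Sufficiency of the maximum principle.** We can now prove the main result.

**Theorem 4.4.** *Let $u_0$ be Lipschitz and let (2.6) hold. Assume that the errors $\xi_k$ are independent, and that $\xi_k$ has an absolutely continuous distribution in the space of $\mathbb R^m$-valued polynomials of degree at most $k$. Then, with probability one, the following is true: if a nondegenerate extremal $\hat u$ is a weak cluster point of the iterates, then $\hat u$ is a strict strong local minimizer and $|u_k-\hat u|_1=O(1/k)$.*

*In particular, if all extremals of the problem are nondegenerate, the method converges almost surely to a strict strong local minimizer.*

*Proof.* Nondegenerate extremals are isolated among extremals in $L_1$, so there are at most countably many. Fix a saddle $\hat u$ and integers $M,k_0$. Let $\mathcal Z$ be the set of error sequences satisfying (2.6) for which the iterates are $(M,k_0)$-captured by $\hat u$. By Lemma 4.1 and the theorem of [1] quoted in Section 2, it suffices to show that $\mathcal Z$ has probability zero.

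Each iterate depends continuously, in the uniform norm, on finitely many errors. Hence $\mathcal Z$ is compact in the product topology. Let $\eta$ be a finitely supported sequence of polynomials with rational coefficients and $\deg\eta_k\le k$. For a positive integer $j$, put

$$\mathcal Z_{\eta,j}=\{\xi\in\mathcal Z:\ \xi+\lambda\eta\notin\mathcal Z\text{ whenever }0<|\lambda|\le1/j\}.$$

This is a Borel set, since its complement in $\mathcal Z$ is a countable union of compact sets. It meets every line parallel to $\eta$ in an at most countable set. Fix the errors at the steps where $\eta_k=0$. The finitely many remaining errors have a joint density. By Fubini's theorem, $\mathcal Z_{\eta,j}$ has probability zero.

The polynomial spaces are rich, by Lagrange interpolation. Thus Lemma 4.3 shows that the countably many sets $\mathcal Z_{\eta,j}$ cover $\mathcal Z$. □

**Note.** No lower bound is imposed on the errors. Their norms may be smaller than any prescribed sequence of positive numbers.

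## 5. The method without errors

We now take $\xi_k=0$ and vary the terminal cost. Fix the system, the step $h$ and a Lipschitz control $u_0$. Give $C^\infty(\mathbb R^n)$ the topology of locally uniform convergence of all derivatives. Let $\mathcal F$ be an open set of costs for which (2.4) holds with a common $L$ satisfying $4hLT\le1$. A subset of $\mathcal F$ is *residual* if its complement is a countable union of nowhere dense sets. By Baire's theorem it is then dense.

For a regular extremal, let $V$ be the matrix with columns

$$V_i=\Phi(T,t_i)g(t_i,\hat x(t_i))e_i.$$

Thus $-V$ is the derivative of the terminal state with respect to the switching times. We call the system *linear* if $f$ is affine in $x$ and $g$ does not depend on $x$. In that case $S=V^*\nabla^2\phi(\hat x(T))V$.

**Theorem 5.1.** *For a residual set of costs $\phi\in\mathcal F$ the following holds. Let a nondegenerate extremal $\hat u$ be a weak cluster point of the method without errors. If the system is linear, or if the vectors $V_i$ are linearly independent, then $\hat u$ is a strict strong local minimizer.*

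*Proof.* Let $\hat u$ be a saddle of the stated kind for some cost. Apply the implicit function theorem to $\nabla F=0$ and use the last paragraph of the proof of Lemma 2.2. For $\phi$ in a neighborhood $\mathcal O$ of that cost, there is exactly one extremal $\hat u(\phi)$ in a fixed $L_1$-neighborhood of $\hat u$. It is a saddle of the same kind, its switching times depend continuously on $\phi$, and a common $r_0$ can be used. By separability, countably many such branches contain all the pairs of a cost and a saddle in question.

Fix a branch and integers $M,k_0$. The set $\mathcal Z$ of costs $\phi\in\mathcal O$ whose iterates are $(M,k_0)$-captured by $\hat u(\phi)$ is closed in $\mathcal O$. By Lemma 4.1, it suffices to show that $\mathcal Z$ has no interior point. Suppose that $\phi$ is one.

Let $y_k=x_k(T)$ be the terminal states of the iterates, and let $\hat y$ be their limit. The iterates are continuous and a saddle is not, so no iterate is a fixed point of the method. By (2.9), $\phi(y_k)$ decreases strictly. Hence the points $y_k$ differ from each other and from $\hat y$. Choose smooth functions $\chi_k$ equal to one near $y_k$ and to zero near the compact set $\{\hat y\}\cup\{y_j:j\ne k\}$.

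Let $\Xi_k$ consist of the functions

$$\eta(t)=g^*(t,x_k(t))\Phi_k^*(T,t)\pi,\quad\pi\in\mathbb R^n,$$

where $\Phi_k$ corresponds to $u_k$. The linear map $\pi\mapsto(\langle\eta(t_i),e_i\rangle)_i$ tends to $V^*$ as $k\to\infty$, and equals $V^*$ for a linear system. Under either hypothesis these spaces are therefore rich. Take $\eta$ from Lemma 4.3, with corresponding vectors $\pi_k$, and put

$$\phi_\lambda(y)=\phi(y)-\lambda\sum_{k_1\le k<k_2}\chi_k(y)\langle\pi_k,y\rangle .$$

For small $\lambda$ we have $\phi_\lambda\in\mathcal Z$. Also $\hat u(\phi_\lambda)=\hat u(\phi)$, because the two costs agree near $\hat y$. Thus the new terminal states satisfy $|y_k^\lambda-\hat y|\le C/k$ for $k\ge k_0$. By continuity of each iterate, $y_k^\lambda\to y_k$ uniformly in $k$ as $\lambda\to0$.

It follows that, for small $\lambda$, the gradient of $\phi_\lambda-\phi$ at $y_k^\lambda$ is $-\lambda\pi_k$ if $k_1\le k<k_2$, and zero otherwise. So the iterates for $\phi_\lambda$ are iterates for $\phi$ with errors of the form considered in Lemma 4.3. They cannot be $(M,k_0)$-captured, a contradiction. □

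**Corollary 5.2.** *Let $\dot x=Ax+Bu$ with constant matrices, $n\ge2$ and $\operatorname{rank}B=m$. Assume the general position condition: for every edge direction $e$ of $U$, the vectors $Be,ABe,\dots,A^{n-1}Be$ are linearly independent. Assume also that the costs in $\mathcal F$ have no critical points in the set reachable at time $T$. Then, for a residual set of $\phi\in\mathcal F$, the method without errors converges in $L_1$, at the rate $O(1/k)$, to a strict strong local minimizer.*

*Proof.* By Lemma 4.1 and Theorem 5.1, it suffices to find an open dense set of costs all of whose extremals are nondegenerate.

For $\pi\ne0$, each function $s_e(t)=\langle\pi,\exp(A(T-t))Be\rangle$ is analytic and not identically zero. Hence the maximum condition with $p(T)=\pi$ determines a unique bang-bang control. Its terminal state $y(\pi)$ depends continuously on $\pi$. The extremals for $\phi$ correspond to the zeros of

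$$\Theta(\pi)=\pi+\nabla\phi(y(\pi)),\quad\pi\ne0.$$

Let $\mathcal P$ be the open set of $\pi$ for which no $s_e$ vanishes at $0$ or $T$, no $s_e$ has a multiple zero in $[0,T]$, and no two $s_e$ with nonparallel directions have a common zero there. For fixed $t$, a multiple or common zero imposes two independent linear conditions on $\pi$. Thus the complement of $\mathcal P$ has measure zero. An extremal with $\pi\in\mathcal P$ is regular. On $\mathcal P$ the map $y$ is smooth and $y'=VD^{-1}V^*$, so

$$\det\Theta'=\det(I+D^{-1}V^*\nabla^2\phi\,V)=\det(D^{-1}H).$$

For any $\pi\ne0$, each switching time is a simple zero of some $s_e$ or of one of its derivatives. By the implicit function theorem, the graph of $y$ is covered by countably many graphs of smooth maps. Therefore $\Theta$ maps null sets to null sets.

Combining this with Sard's theorem, we see that, for almost every $b\in\mathbb R^n$, all solutions of $\Theta(\pi)=b$ lie in $\mathcal P$ and satisfy $\det\Theta'\ne0$. For small $b$ these solutions give all extremals for the cost $\phi-\langle b,\cdot\rangle$. So the costs for which all zeros of $\Theta$ have these two properties are dense. They also form an open set, because the zeros stay in a compact subset of $\mathbb R^n\setminus\{0\}$ under small changes of the cost. □

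## 6. Illustrative examples

**Example 1.** The following problem is used in [8] to show that the refined maximum principle does not imply $L_1$-local optimality:

$$x_1(1)-x_2^2(1)\to\inf,\qquad\dot x_1=x_2,\quad\dot x_2=u,\quad u\in[0,1],\quad x(0)=0.$$

Here $q[u](t)=t-1+2\int_0^1u\,ds$ and $L=2$. The control $\hat u=0$ satisfies (3.1) with $\sigma=1-t$ and $\gamma=1$. Start the method without errors from $u_0\equiv\epsilon$. By Theorem 3.1, $|u_k|_\infty\le2\epsilon$ for $k\le\exp(1/(16\epsilon)-1)$.

The numbers $c_k=u_k(1)$ are nondecreasing. Since $\operatorname{Lip}u_k\le kh$, we have $\int_0^1u_k\,dt\ge c_k^2/(2kh)$ for $k\ge1/h$. For these $k$, as long as $c_{k+1}<1$,

$$c_{k+1}\ge c_k+\frac{c_k^2}k,\qquad\text{hence}\qquad\frac1{c_k}-\frac1{c_{k+1}}\ge\frac1{k+1}.$$

Thus $c_k$ reaches $1$ within $Ce^{1/\epsilon}$ steps, where $C$ depends only on $h$. The exponential order in Theorem 3.1 cannot be improved.

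**Example 2.** A random initial control cannot replace the errors in Theorem 4.4. For symmetry we use the time interval $[-1,1]$. Let $b$ be a smooth odd function supported in $\{0.4\le|t|\le0.6\}$, with $b(1/2)=1$. Consider the problem

$$\begin{aligned}&x_1(1)-\tfrac1{16}x_2^2(1)-\tfrac12x_3^2(1)\to\inf,\\&\dot x_1=(t^2-\tfrac18)u,\quad\dot x_2=u,\quad\dot x_3=b(t)u,\\&u\in[0,1],\quad x(-1)=0.\end{aligned}$$

We have

$$q[u](t)=\tfrac18(1+x_2(1))-t^2+x_3(1)b(t).$$

The control $\hat u=\mathbf 1_{[-1/2,1/2]}$ is a regular extremal, with $\hat q=1/4-t^2$ and

$$\langle H\tau,\tau\rangle=\tau_1^2+\tau_2^2-\tfrac18(\tau_2-\tau_1)^2-(\tau_1+\tau_2)^2.$$

The eigenvalues of $H$ are $3/4$ and $-1$, so $\hat u$ is a saddle.

Run the method without errors from any control with $|u_0|_\infty$ sufficiently small. Then $u_0+hq[u_0]<0$ on the support of $b$, so $u_1=0$ there. By induction, for $k\ge1$ the control $u_k$ is even on that support and gives $x_3(1)=0$. From step one on, the iterates are therefore those of the problem with the term $x_3^2$ deleted.

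An extremal of that problem has the form $\mathbf 1_{[-s,s]}$, where $s>0$ and $8s^2=1+2s$. Hence $\hat u$ is its only extremal, and Lemma 2.2 gives $u_k\to\hat u$ in $L_1$.

Thus the saddle attracts a nonempty $L_\infty$-open set of initial controls. With the random errors of Theorem 4.4, however small, the probability of converging to it from any given Lipschitz control is zero.
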